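# A Tight Approximation Threshold for Discretely Convex Incremental Problems without the Cardinality Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

In an incremental problem, one orders a ground set so as to maximize the total value of all prefixes. Goemans and Unda gave a 0.9055-approximation for integer valuations that have unit increments, are discretely convex, and satisfy a cardinality axiom. We determine how much of this guarantee survives without the cardinality axiom. Given an oracle for a minimum-weight set of prescribed value, the best ratio achievable in polynomial time is exactly
$$(12+2\sqrt2)/17=0.8722\ldots$$
Any constant improvement needs exponentially many oracle calls, and is NP-hard on a family of valuations whose oracle runs in polynomial time. The same threshold holds under all the original axioms if only the gain over the initial value is counted. Our algorithm applies to incremental maximum flow with unit capacities, where the previous guarantees were 2/3 in general and 0.85 asymptotically. The lower bound concerns the axiomatic class, and is not claimed for flows.

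## 1 Introduction

A network that is built one link at a time is already in use during its construction, so the order of the links matters. To model this, let $E$ be a set of $q$ elements with a valuation $v$ on its subsets. For an ordering $\sigma$ of $E$, let $S_t(\sigma)$ consist of its first $t$ elements. The incremental valuation problem is to maximize
$$f(\sigma)=\sum_{t=0}^q v(S_t(\sigma)).$$
Goemans and Unda [5] studied this problem under four axioms.

**(A1)** The values of $v$ are nonnegative integers.

**(A2)** $v(A)\le v(A\cup\{e\})\le v(A)+1$ for all $A$ and $e$.

**(A3)** Each integer $k$ with $v(\emptyset)\le k\le v(E)$ is the value of a set of size at most $k$.

**(A4)** If $v(C)-v(A)>1$, some set $B$ has $v(B)=v(A)+1$ and
$$|B|-|A|\le\frac{|C|-|A|}{v(C)-v(A)}.$$
When $A\subseteq C$, one can also require $A\subseteq B\subseteq C$.

They proved that the algorithm Quickest-to-Ultimate has ratio exactly $(9+\sqrt{21})/15=0.9055\ldots$ on this class. The class includes matchings, matroid intersections and stable sets in claw-free graphs.

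The cardinality axiom (A3) restricts this result in two ways. First, it fails for unit-capacity flows, because one unit of flow may need many new arcs. Its analogue also fails for matchings when edges have different construction times. Second, every valuation satisfying the other axioms satisfies (A3) after the constant $q$ is added to it. Thus (A3) only says that $v(\emptyset)$, which every ordering collects at every step, is large enough. We ask what can be guaranteed without this help.

Call $v$ *discretely convex* if it satisfies (A1), (A2) and (A4). Write
$$m=v(\emptyset),\qquad r=v(E)-m,\qquad T=q+1,$$
and assume $r\ge1$. The *gain* of an ordering is $g(\sigma)=f(\sigma)-Tm$. A guarantee for $g$ implies the same guarantee for $f$.

Algorithms access $v$ through a value oracle and a *level oracle*. Given nonnegative rational weights on $E$ and $k\in\{0,\dots,r\}$, the level oracle returns a minimum-weight set $S$ with $v(S)\ge m+k$. This is the weighted form of the subroutines used in [5], and it runs in polynomial time for the problems named above. Throughout,
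$$\rho=1-\frac1{5+2\sqrt2}=\frac{12+2\sqrt2}{17}=0.87226\ldots$$

▶ **Theorem 1.** *For every discretely convex valuation with value and level oracles, Algorithm 1 runs in deterministic oracle-polynomial time. It returns an ordering whose gain is at least*
$$\max\Big\{\rho,\ 0.9-\frac1{2r}\Big\}$$
*times the optimum gain.*

The constant $\rho$ is best possible.

▶ **Theorem 2.** *Fix $\varepsilon>0$, and consider maximizing $f=g$ for discretely convex valuations with $v(\emptyset)=0$ and $v(E)=2$.*

1. *There is a family of succinctly described such valuations, with polynomial-time value and level oracles, on which achieving ratio $\rho+\varepsilon$ is NP-hard.*
2. *Every randomized oracle algorithm with expected ratio at least $\rho+\varepsilon$ makes $2^{\Omega_\varepsilon(q)}$ oracle calls in the worst case, for infinitely many $q$.*

*After adding $q$ to the valuations, both statements hold for maximizing the gain under all of (A1)–(A4).*

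So no polynomial-time oracle algorithm extends the guarantee of [5] to valuations without (A3), or to the gain. We do not determine the best ratio for $f$ under all four axioms.

Theorem 1 has the following consequences.

▶ **Corollary 3.** *The guarantee of Theorem 1 is achievable in polynomial time for incremental maximum flow in directed networks with unit capacities. It is also achievable for the incremental maximum-cardinality versions of matching, matroid intersection and stable set in claw-free graphs. This remains true with arbitrary positive rational construction times, for any horizon long enough to build every element.*

For unit-capacity flows, Kalinowski, Matsypura and Savelsbergh [7] proved tight ratios of $1/2$ for Quickest-to-Ultimate and $2/3$ for Quickest-Increment. They also state a ratio of $3/4$ for the latter when $r\ge70$. Unda [12] obtained an asymptotic ratio of $0.85$. To our knowledge these were the best guarantees, and Corollary 3 exceeds them for every $r$. A separate line of work measures an ordering by its worst prefix; see [2] for flows in that model.

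Our algorithm moves greedily through two intermediate targets. Intermediate targets were proposed as a heuristic in [7], and combining partial solutions of different sizes is familiar from minimum latency [4]. The new step is to draw the targets from a linear program that forces them to overlap. The lower bound shows that, in the worst case, no additional overlap can be found efficiently.

## 2 Problems covered by the framework

This section derives Corollary 3 from Theorem 1 and its proof.

### 2.1 Unit-capacity flows

Let $E_0$ be the existing arcs and $E$ the potential arcs. Let $v(S)$ be the maximum flow value using $E_0\cup S$. Axioms (A1) and (A2) are clear, and the level oracle is a minimum-cost flow computation.

Axiom (A4) follows by averaging, as in [5, 7]. Let $\ell=v(C)-v(A)\ge2$, and let $\varphi_A,\varphi_C$ be maximum flows for $A$ and $C$. The flow
$$(1-1/\ell)\varphi_A+\varphi_C/\ell$$
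has value $v(A)+1$. With unit costs on $E$, it costs at most $|A|+(|C|-|A|)/\ell$. Some integral flow of the same value costs no more. Its potential arcs contain the required set $B$, since (A2) lets us delete arcs until the value is exactly $v(A)+1$. If $A\subseteq C$, argue in the network $E_0\cup C$ with costs only on $C\setminus A$, and keep all of $A$.

### 2.2 Independence systems

Let $P$ be the independent set polytope of an independence system on $E_0\cup E$. Let $v(S)$ be the largest size of an independent subset of $E_0\cup S$. Suppose that every slice $P\cap\{x:x(E_0\cup E)=k\}$ with $k$ an integer is integral. Then $v$ is discretely convex by [5, Theorem 1]. The hypothesis is verified in [5] for matchings, matroid intersections and stable sets in claw-free graphs.

In these three cases, linear optimization over $P$ takes polynomial time [8, 9, 11]. By the equivalence of optimization and separation [6], so does finding an optimal vertex of a slice. Giving $E_0$ weight zero yields the level oracle.

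### 2.3 Construction times

Suppose element $e$ takes time $\tau_e>0$, and the horizon is $T\ge\tau(E)$. The objective is the integral over $[0,T]$ of the value of the completed elements.

The proof of Theorem 1 uses only the nested case of (A4), and it treats cardinality only as a positive additive measure. It therefore applies with $|S|$ replaced by $\tau(S)$ and $y(E)$ by $\sum_e\tau_ey_e$, provided the nested case of (A4) holds for $\tau$.

For flows, put the costs $\tau_e$ on $C\setminus A$ in Section 2.1. For independence systems, take the same convex combination of maximum independent sets for $A$ and $C$. It lies in the slice at level $v(A)+1$, on the face where all coordinates in $E\setminus C$ vanish. Its cost on $C\setminus A$ is at most $\tau(C\setminus A)/\ell$. Some vertex of this integral face costs no more. Adding its elements from $C\setminus A$ to $A$ until the value rises gives $B$.

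## 3 Two-Targets for incremental problems

For $1\le k\le r$, let $P_k$ be the convex hull of the incidence vectors of the sets with value at least $m+k$. We use the following linear program, in which $y^0=0$ and $u_k=T-y^k(E)$:
$$
\begin{array}{lll}
\text{maximize}&\sum_{k=1}^r u_k\\
\text{subject to}&y^k\in P_k,\quad y^{k-1}\le y^k&(1\le k\le r),\\
&u_{k-1}+u_{k+1}\le2u_k&(1\le k<r).
\end{array}\tag{LP}
$$

The subroutine $\mathrm{Fill}(C)$ extends the current prefix $F\subseteq C$ to an ordering of $C$. While $v(F)<v(C)$, it appends a smallest subset of $C\setminus F$ that increases the value. It then appends the rest of $C$.

---

**Algorithm 1: Two-Targets**

1. Compute an optimal solution $y^1,\dots,y^r$ of (LP).
2. Write each $y^k$ as a convex combination of at most $q+1$ vertices of $P_k$. Let $\mathcal S_k$ be the corresponding family of sets, and let $\mathcal S_0=\{\emptyset\}$.
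3. For all $0\le i\le j\le r$, $A\in\mathcal S_i$ and $B\in\mathcal S_j$, start from the empty prefix and run $\mathrm{Fill}(A)$, $\mathrm{Fill}(A\cup B)$, $\mathrm{Fill}(E)$.
4. Return the best ordering found.

---

We can minimize any linear function over $P_k$: call the level oracle with negative weights replaced by zero, and then add all elements of negative weight. For a 0/1 polytope, an optimization oracle gives oracle-polynomial algorithms for separation and for decomposition into at most $q+1$ vertices [6, Chapter 6]. Hence Steps 1 and 2 take oracle-polynomial time.

Each iteration of Fill is one call to the level oracle. The weights are zero on $F$, one on $C\setminus F$, and prohibitively large outside $C$. This proves the running time in Theorem 1.

### 3.1 Bad instances for every algorithm

The instances below have a short route to value 1 and a long route to value 2. The short route is worth taking if it can be reused in the long one, and we make this hard to arrange. The product set system is of the kind used for set cover hardness [3].

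Fix a rational $p\in(0,1)$ with denominator $\nu$, and put $h=p(1-p)$. Let $\Sigma$ be an alphabet with at least two letters, and let
$$Z=\{1,\dots,n\}\times\{1,\dots,\nu\}^{\Sigma}.$$
For a word $x\in\Sigma^n$, define $Z(x)=\{(l,\omega)\in Z:\omega_{x_l}\le p\nu\}$. Then
$$|Z(x)|=p|Z|,\qquad |Z(x)\setminus Z(y)|=h|Z|\cdot\frac{|\{l:x_l\ne y_l\}|}{n}.\tag{1}$$

The ground set $E$ is the disjoint union of two copies $Z^1,Z^2$ of $Z$ and two sets $Y^1,Y^2$, each of size $(p+2h)|Z|$. With $M=2|Z|$, we have $q=(1+p+2h)M$. Put
$$A_x=Z^1(x)\cup Z^2(x),\qquad H^k_y=Z^k(y)\cup Y^k\quad(k=1,2).$$
Thus $|A_x|=pM$ and $|H_y^k|=(p+h)M$.

Let $\mathcal L,\mathcal R\subseteq\Sigma^n$ be nonempty. Let $\alpha(S)\in\{0,1\}$ indicate that $S$ contains $A_x$ for some $x\in\mathcal L$. Let $\beta_k(S)$ indicate that $S$ contains $H_y^k$ for some $y\in\mathcal R$. Define
$$v(S)=\max\{\alpha(S),\ \beta_1(S)+\beta_2(S)\}.$$

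▶ **Lemma 4.** *This valuation is discretely convex, with $v(\emptyset)=0$ and $v(E)=2$. Moreover:*

1. *If $\mathcal L\cap\mathcal R\ne\emptyset$, some ordering has $f\ge2+(2-p+2h)M$.*
2. *If every $x\in\mathcal L$ and $y\in\mathcal R$ agree in at most $\eta n$ positions, every ordering has $f\le2+(2-p+h+\eta h)M$.*

**Proof.** Axiom (A1) and the two extreme values are clear. The functions $\beta_1,\beta_2$ depend on disjoint sets of elements, which gives (A2).

In (A4) we must have $v(A)=0$ and $v(C)=2$. So $C$ contains disjoint sets $H^1=H^1_y$ and $H^2=H^2_{y'}$ with $y,y'\in\mathcal R$. The set $B=H^1$ has value 1 and size at most $|C|/2\le(|A|+|C|)/2$. If $A\subseteq C$, choose $k$ with $|H^k\setminus A|\le|C\setminus A|/2$ and take $B=A\cup H^k$. Its value is 1, because $\beta_{3-k}$ is still zero. This proves (A4).

Let $d_1,d_2$ be the times at which an ordering reaches values 1 and 2, so that $f=2+2q-d_1-d_2$.

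If $x\in\mathcal L\cap\mathcal R$, build $A_x$ and then $Y^1\cup Y^2$. This gives $d_1\le pM$ and $d_2\le2(p+h)M$, proving part 1.

For part 2, note that always $d_2\ge2(p+h)M$. If the prefix at time $d_1$ contains a set $H_y^k$, then $d_1\ge(p+h)M$. Otherwise it contains some $A_x$ with $x\in\mathcal L$. In that case $d_1\ge pM$, and (1) gives $d_2\ge2(p+h)M+(1-\eta)hM$. In both cases $d_1+d_2\ge(3p+3h-\eta h)M$. ◀

As $\eta\to0$ and $M\to\infty$, the ratio of the two bounds tends to
$$1-\frac{h}{2-p+2h}=1-\Big(2+\frac2p+\frac1{1-p}\Big)^{-1}.$$
At $p=2-\sqrt2$ this equals $\rho$.

**Proof of Theorem 2.** Fix a rational $p$ and $\eta\in(0,1)$ such that the ratio of the bounds in Lemma 4 is at most $\rho+\varepsilon/2$ for all large $n$.

A level query with weights $w$ reduces to three minimizations:
$$\min_{x\in\mathcal L}w(A_x),\qquad\min_{y\in\mathcal R}w(H^1_y),\qquad\min_{y\in\mathcal R}w(H^2_y).\tag{2}$$
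For level 1, return the cheapest of the three sets. For level 2, return the union of the last two. A value query at $S$ also reduces to (2), with weight zero on $S$ and one elsewhere.

*Part 1.* A Label Cover instance is a bipartite multigraph with edges $1,\dots,n$, together with maps $\pi_l:\Sigma'\to\Sigma$. Left vertices receive labels from $\Sigma'$ and right vertices from $\Sigma$. Edge $l$ is satisfied if $\pi_l$ maps its left label to its right label. For every $\eta>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most $\eta n$ edges [1, 10]. Repeating all edges lets us assume that $n$ is large.

A labeling of the left vertices defines a word whose $l$-th letter is the image under $\pi_l$ of the left label of edge $l$. Let $\mathcal L$ consist of these words. Similarly, let $\mathcal R$ consist of the words that list the right label of each edge. The two cases of Label Cover are then the two cases of Lemma 4, and $q=O(n)$.

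Each objective in (2) is a constant plus a sum of terms that depend on one letter each. It can therefore be minimized by choosing the label of each vertex separately. So both oracles take polynomial time, and a $(\rho+\varepsilon)$-approximation would distinguish the two cases.

*Part 2.* Fix $\Sigma$ with $|\Sigma|\ge2/\eta$. By Hoeffding's inequality, two random words agree in more than $\eta n$ positions with probability at most $e^{-\eta^2n/2}$. A union bound gives a set $\mathcal W$ of $J+2=2^{\Omega(n)}$ words, any two of which agree in at most $\eta n$ positions.

Put one fixed word of $\mathcal W$ in $\mathcal L$ and another in $\mathcal R$. Assign each of the other $J$ words to exactly one of the two sets by an independent fair coin. Call this the *null instance*. It satisfies part 2 of Lemma 4. The *planted instance* is obtained by choosing one of the $J$ words, $x^*$, uniformly at random and putting it in both sets. It satisfies part 1.

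We answer each minimization in (2) by a *scan*. A scan sorts $\mathcal W$ by the objective, with fixed tie-breaking, and inspects words in that order until one belongs to the required set. After the algorithm outputs an ordering, we make three more scans, sorted by the completion times of $A_x$, $H_y^1$ and $H_y^2$. Their results determine $d_1$ and $d_2$, and hence $f$.

Suppose the algorithm makes at most $Q$ calls. Fix its random bits and run it on the null instance. Whenever one of the $J$ words is inspected for the first time, it ends the current scan with probability $1/2$, independently of the past. There are at most $3(Q+1)$ scans, so at most $6(Q+1)$ of these words are inspected in expectation.

The word $x^*$ is independent of this run, so it is inspected with probability at most $6(Q+1)/J$. If it is not inspected, the run on the planted instance has the same answers, the same output and the same value of $f$. The expected ratio on planted instances is therefore at most
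$$\rho+\varepsilon/2+6(Q+1)/J.$$
A ratio of $\rho+\varepsilon$ forces $Q+1\ge\varepsilon J/12=2^{\Omega(q)}$.

Finally, $v+q$ satisfies (A1)–(A4), and it has the same gains and the same level oracle as $v$. ◀

## 4 Analysis

For an ordering, let $d_k$ be the first time at which its value is at least $m+k$. Then $d_0=0$ and
$$g=\sum_{k=1}^r(T-d_k).$$
Write $g_{opt}$ for the optimum gain and $g_{alg}$ for the gain of Algorithm 1. Our first lemma uses the convexity of optimal orderings, which is noted without proof in [5].

▶ **Lemma 5.** *The value of (LP) is at least $g_{opt}$.*

**Proof.** Take an optimal ordering, and let $y^k$ be the incidence vector of its prefix at time $d_k$. The objective value is $g_{opt}$, and only the last constraint needs checking.

Let $A$ and $C$ be the prefixes at times $d_{k-1}$ and $d_{k+1}$. By (A2), their values are $m+k-1$ and $m+k+1$. By (A4), some $B$ between them has value $m+k$ and size at most $(d_{k-1}+d_{k+1})/2$. Reorder $C\setminus A$ so that $B$ becomes a prefix. No $d_l$ with $l\ne k$ increases, so optimality gives $d_k\le|B|$. ◀

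▶ **Lemma 6.** *Suppose $A\subseteq C$, $v(A)\ge m+i$ and $v(C)\ge m+j$, where $i<j$. If the prefix $A$ is extended by $\mathrm{Fill}(C)$, then*
$$d_k\le|A|+\frac{k-i}{j-i}\,(|C|-|A|)\qquad(i\le k\le j).$$

**Proof.** Put $t_k=\max\{|A|,d_k\}$, so that $t_i=|A|$ and $t_k\le|C|$. By minimality and (A2), each iteration of Fill raises the value by exactly one, and does so at its last element.

Let $i\le k<j$. If $t_{k+1}>t_k$, then an iteration starts at time $t_k$ with value $m+k$ and ends at time $t_{k+1}$. It appends at most $(|C|-t_k)/(j-k)$ elements. This follows from (A4) if $v(C)\ge m+k+2$, and is trivial otherwise. Hence
$$|C|-t_{k+1}\ge\frac{j-k-1}{j-k}\,(|C|-t_k).$$
This also holds if $t_{k+1}=t_k$. Iterating from $i$ proves the lemma. ◀

### 4.1 Overlap of the targets

It is convenient to count levels from the top. For the optimal solution of (LP), put $U(a)=u_{r-a}$, and extend $U$ to $[0,r]$ by linear interpolation. This function is nonnegative, nondecreasing and concave, and $U(r)=T$. For $\theta\in[0,1]$, define the following linear forms in $U$:
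$$
\begin{aligned}
\Gamma_{a,b,\theta}(U)&=(2\theta-\theta^2)U(b)-\theta^2\big(U(r)-U(a)\big),\\
\Phi_{a,\theta}(U)&=(r-a-1)U(r)+rU(a)+(a+1)\Gamma_{a,0,\theta}(U),\\
\Psi_{a,b,\theta}(U)&=(r-a-1)U(r)+(r-b)U(a)+a\,\Gamma_{a,b,\theta}(U).
\end{aligned}
$$

▶ **Lemma 7.** *For real $a\in[0,r]$, we have $2g_{alg}\ge\Phi_{a,\theta}(U)$. If also $0\le b\le a-1$, then $2g_{alg}\ge\Psi_{a,b,\theta}(U)$.*

**Proof.** First let $r\ge a\ge b\ge0$ be integers, and put $i=r-a$ and $j=r-b$. Draw $A\in\mathcal S_i$ and $B\in\mathcal S_j$ independently, using the coefficients of Step 2 as probabilities. Put $X=T-|A|$ and $W=T-|A\cup B|$. Applying Lemma 6 to the three calls of Fill gives
$$
\begin{aligned}
2\sum_{k=1}^{i}(T-d_k)&\ge(i-1)T+(i+1)X,\\
2\sum_{k=i+1}^{j}(T-d_k)&\ge(j-i-1)X+(j-i+1)W,\\
2\sum_{k=j+1}^{r}(T-d_k)&\ge(r-j-1)W\qquad\text{if }j<r.
\end{aligned}
$$
The first line also holds for $i=0$, where $X=T$. The second also holds for $i=j$, because $W\le X$. Adding the lines, we obtain
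$$2g_{alg}\ge(r-a-1)T+(r-b)X+(a+\mathbf 1_{b=0})W.\tag{3}$$

We have $\mathbb E X=U(a)$. To bound $\mathbb E W$, fix $e\in E$ and put $x=y_e^i$ and $z=1-y_e^j$. Then $e\notin A\cup B$ with probability $(1-x)z$. The constraints of (LP) give $x+z\le1$, so
$$
\begin{aligned}
(1-x)z-(2\theta-\theta^2)z+\theta^2x
&=(1-\theta)^2z+\theta^2x-xz\\
&\ge(x+z)\big((1-\theta)^2z+\theta^2x\big)-xz\\
&=\big((1-\theta)z-\theta x\big)^2\ \ge\ 0.
\end{aligned}
$$
Sum over $e$, and use $T-|E|\ge(2\theta-\theta^2)(T-|E|)$. The result is $\mathbb EW\ge\Gamma_{a,b,\theta}(U)$. Taking expectations in (3) proves both bounds for all integers $a\ge b$. For $\Psi$, we first discard the nonnegative term $\mathbf 1_{b=0}W$.

For real parameters, round $a$ and $b$ independently to adjacent integers $a',b'$ with means $a,b$. The hypotheses ensure $a'\ge b'$. Every term of the two forms has the desired expectation, except the one containing $a'(U(r)-U(a'))$. Its first factor increases with $a'$ and its second does not, so
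$$\mathbb E\big[a'(U(r)-U(a'))\big]\le a\,(U(r)-U(a)).$$
This term has coefficient $-\theta^2$, and the lemma follows. ◀

### 4.2 Reduction to extreme rays

Let $N(U)=2\sum_{a=0}^{r-1}U(a)$. By Lemma 5, $N(U)\ge2g_{opt}$. Define
$$U_0(a)=1,\qquad U_s(a)=\min\{1,a/s\}\quad(s=1,\dots,r).$$
The function $U$ is a nonnegative combination of these. Indeed, with $\Delta_s=U(s)-U(s-1)$ and $\Delta_{r+1}=0$,
$$U=U(0)U_0+\sum_{s=1}^r s(\Delta_s-\Delta_{s+1})U_s.$$

Write $N_s=N(U_s)$, so that $N_0=2r$ and $N_s=2r-s-1$ for $s\ge1$. The *deficits* of a linear form $\Lambda$ are the numbers $D_s=N_s-\Lambda(U_s)$. Lemma 7 and linearity give the following criterion.

▶ **Lemma 8.** *Let $0\le\lambda\le1$. If a convex combination of the forms in Lemma 7 has $D_s\le\lambda N_s$ for all $s=0,\dots,r$, then $g_{alg}\ge(1-\lambda)g_{opt}$.*

The deficits are found by substitution. For $\Phi_{a,\theta}$ they are
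$$
D_0=(a+1)(1-\theta)^2,\qquad
D_s=\begin{cases}a-s&1\le s\le a,\\ \big(r-s+(a+1)\theta^2\big)(1-a/s)&s>a.\end{cases}\tag{4}
$$
For $\Psi_{a,b,\theta}$, with $c=a(1-\theta)^2$, they are
$$
D_0=b+c+1,\qquad
D_s=\begin{cases}b+c-s&1\le s\le b,\\ a+b-s-b(a-c)/s&b<s\le a,\\ (r-s+a\theta^2)(1-a/s)+bc/s&s>a.\end{cases}\tag{5}
$$
We will also use a consequence of the arithmetic–geometric mean inequality. For $L\ge0$ and $\mu<1$,
$$(K-\kappa)^2\le4(1-\mu)L\quad\Longrightarrow\quad K-\xi-\frac L\xi\le\kappa-\mu\xi\ \text{ for all }\xi>0.\tag{6}$$

### 4.3 Two-Targets

▶ **Proposition 9.** *For every $r\ge1$, we have $g_{alg}\ge\rho\,g_{opt}$.*

**Proof.** Let $\mu=0.1275$, and note that $1-\mu>\rho$. We apply Lemma 8 in four cases.

**Case $r=1$.** Both deficits of $\Phi_{1,1}$ vanish.

**Case $r=2$.** Here $(N_0,N_1,N_2)=(4,2,1)$. Let $\theta=\sqrt2-1$ and $\lambda=1/(5+2\sqrt2)$. The deficits of $\Phi_{2,1}$ are $(0,1,0)$. Since $(1-\theta)^2=2\theta^2$, those of $\Phi_{1,\theta}$ are $(4\theta^2,0,\theta^2)$. We have $(1-2\lambda)\theta^2=\lambda$, so
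$$2\lambda\,\Phi_{2,1}+(1-2\lambda)\,\Phi_{1,\theta}$$
has deficits exactly $\lambda(4,2,1)$. This gives the ratio $1-\lambda=\rho$.

**Case $r\in\{3,4,5\}$.** Appendix A lists combinations with $D_s\le\mu N_s$ for all $s$.

**Case $r\ge6$.** Put $\delta=1/r\le1/6$, and use
$$4\delta\,\Phi_{0.45r,\,0.48}+(1-4\delta)\,\Psi_{0.72r,\,0.18r,\,0.75}.$$
By (4) and (5),
$$
\begin{aligned}
D_0/r&=1.0816\,\delta(0.45+\delta)+(1-4\delta)(0.225+\delta)\\
&=0.225+0.58672\,\delta-2.9184\,\delta^2\\
&\le0.225+\frac{0.58672^2}{4\cdot2.9184}<0.255=\mu N_0/r.
\end{aligned}
$$

For $s\ge1$, put $\xi=s/r\in[\delta,1]$. Since $0.48^2(0.45+\delta)<0.143$, the deficits of the two forms, divided by $r$, are at most
$$
\phi(\xi)=\begin{cases}0.45-\xi&\xi\le0.45,\\1.593-\xi-0.51435/\xi&\xi\ge0.45,\end{cases}
$$
and
$$
\psi(\xi)=\begin{cases}0.225-\xi&\xi\le0.18,\\0.9-\xi-0.1215/\xi&0.18\le\xi\le0.72,\\2.125-\xi-1.0035/\xi&\xi\ge0.72.\end{cases}
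$$
It remains to prove
$$4\delta\,\phi(\xi)+(1-4\delta)\,\psi(\xi)\le\mu(2-\xi-\delta).\tag{7}$$

For $\xi\le0.18$, the right side minus the left side is
$$0.03+0.8725\,\xi-1.0275\,\delta\ \ge\ 0.03-0.155\,\delta\ >\ 0.$$

For $\xi\ge0.18$, both sides of (7) are affine in $\delta$, so it suffices to check $\delta=0$ and $\delta=1/6$. On each interval in the table, the left side is $K-\xi-L/\xi$. The right side is $\kappa-\mu\xi$, where $\kappa=\mu(2-\delta)$.

| $\delta$ | interval | $K$ | $L$ | $(K-\kappa)^2$ is at most | $4(1-\mu)L$ is at least |
|---|---|---|---|---|---|
| 0 | [0.18, 0.72] | 0.9 | 0.1215 | 0.4161 | 0.4240 |
| 0 | [0.72, 1] | 2.125 | 1.0035 | 3.4969 | 3.5022 |
| 1/6 | [0.18, 0.45] | 0.6 | 0.0405 | 0.1342 | 0.1413 |
| 1/6 | [0.45, 0.72] | 1.362 | 0.3834 | 1.2730 | 1.3380 |
| 1/6 | [0.72, 1] | 5.311/3 | 0.6774 | 2.3611 | 2.3641 |

In every row (6) applies, which proves (7). ◀

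## 5 A better bound for large $r$

The threshold $\rho$ is determined by the case $r=2$. A different combination of the same forms gives a better guarantee when $r$ is large.

▶ **Proposition 10.** *For every $r\ge1$, we have $g_{alg}\ge\big(0.9-\frac1{2r}\big)g_{opt}$.*

**Proof.** For $r\le2$ this follows from Proposition 9. For $r\ge3$, Lemma 7 applies to both forms in
$$\tfrac12\Psi_{0.45r,\,0.05r,\,0.55}+\tfrac12\Psi_{0.75r,\,0.2r,\,0.72}.$$
By (5), $D_0\le0.2r+1$. For $s\ge1$ and $\xi=s/r$, (5) gives $D_s/r\le K-\xi-L/\xi$ with the following constants, where $K$ is rounded up and $L$ is rounded down.

| interval | $K$ | $L$ |
|---|---|---|
| (0, 0.05] | 0.2 | 0 |
| [0.05, 0.2] | 0.3794 | 0.00897 |
| [0.2, 0.45] | 0.725 | 0.078 |
| [0.45, 0.75] | 1.269 | 0.322 |
| [0.75, 1] | 1.8625 | 0.768 |

Each row satisfies $(K-0.2)^2\le3.6L$. By (6) with $\mu=0.1$ and $\kappa=0.2$,
$$D_s\le0.1(2r-s)=0.1N_s+0.1.$$
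Since $N_0=2r$ and $N_s\ge r-1$, we get $D_s\le(0.1+\frac1{2r})N_s$ for all $s\ge0$. Lemma 8 completes the proof. ◀

Propositions 9 and 10, with the running time established in Section 3, prove Theorem 1.

## A The cases $r=3,4,5$

The tables list the deficits given by (4) and (5), rounded up where necessary. The last row of each table is $\mu N_s$ with $\mu=0.1275$, and it dominates the row above it.

For $r=3$, one form suffices.

| $s$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\Phi_{1.5,\,0.45}$ | 0.7563 | 0.5 | 0.3766 | 0.2532 |
| $\mu N_s$ | 0.765 | 0.51 | 0.3825 | 0.255 |

For $r=4$, use $0.83\,\Phi_{1.5,\,0.3}+0.17\,\Phi_{3,\,1}$.

| $s$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\Phi_{1.5,\,0.3}$ | 1.225 | 0.5 | 0.5563 | 0.6125 | 0.1407 |
| $\Phi_{3,\,1}$ | 0 | 2 | 1 | 0 | 1 |
| combination | 1.017 | 0.755 | 0.632 | 0.509 | 0.287 |
| $\mu N_s$ | 1.02 | 0.765 | 0.6375 | 0.51 | 0.3825 |

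For $r=5$, use $0.7\,\Phi_{2.3,\,0.5}+0.3\,\Psi_{4,\,1,\,0.75}$.

| $s$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\Phi_{2.3,\,0.5}$ | 0.825 | 1.3 | 0.3 | 0.6592 | 0.7757 | 0.4455 |
| $\Psi_{4,\,1,\,0.75}$ | 2.25 | 0.25 | 1.125 | 0.75 | 0.0625 | 0.5 |
| combination | 1.253 | 0.985 | 0.548 | 0.687 | 0.562 | 0.462 |
| $\mu N_s$ | 1.275 | 1.02 | 0.8925 | 0.765 | 0.6375 | 0.51 |
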